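# THE FINEST CONSISTENT MESH FOR SIEVE MAXIMUM LIKELIHOOD ESTIMATION OF A POISSON INTENSITY ON A METRIC SPACE

Claude

*Autonomous unpublished manuscript*

For i.i.d. Poisson processes on a complete separable metric space, with intensity taken relative to a known probability measure of full support, we study maximum likelihood over Karr's log-Lipschitz sieve as the mesh tends to zero and the ceiling to infinity. A necessary and sufficient condition is given for strong $L^1$-consistency at every integrable intensity. For doubling measures the mesh must be large compared with the nearest-neighbor distance. In infinite dimensions it can be of smaller order, and the estimators can be consistent although the maximized log-likelihood per observation diverges. Exact thresholds are found for an infinite-dimensional torus and for Wiener measure on $L^2[0,1]$. In the latter case Karr's sieve with mesh $\kappa/(\sqrt{\log n}\,\log\log n)$ is consistent at every intensity if and only if $\kappa\ge 8\sqrt\pi/\Gamma(1/4)^2$.

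*Key words and phrases.* Poisson process, method of sieves, maximum likelihood estimator, universal consistency, matching, benign overfitting, Wiener measure.

## 1. Introduction.

A sieve estimator comes with a rule for how fast the sieve may grow, and most consistency theorems leave open whether the rule reflects the estimator or only the proof. Karr (1987) maximized the likelihood of the multiplicative intensity model over functions on $[0,1]$ satisfying $a\le\beta\le1/a$ and $|\beta'|/\beta\le 1/a$. He obtained strong $L^1$-consistency for the mesh $a_n=n^{-1/4+\eta}$, $0<\eta<1/4$. For Poisson processes he passed to a compact metric space and exchanged this sieve for histograms. The first sieve, however, requires nothing but a metric. We retain it, and determine exactly which meshes give consistency at all intensities in the Poisson case. Random baseline intensities are not treated.

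Let $(S,d)$ be a complete separable metric space and $\mu$ a Borel probability on $S$ with full support. Under $P_\alpha$, where $\alpha\in L^1_+(\mu)$, the observations $N^{(1)},N^{(2)},\dots$ are i.i.d. Poisson processes with mean measure $\alpha\,d\mu$. The points of $N^n=\sum_{i\le n}N^{(i)}$, listed with multiplicity, are denoted by $X_i$. The log-likelihood function is

$$L_n(\beta)=n\int(1-\beta)\,d\mu+\int\log\beta\,dN^n. \tag{1.1}$$

For a *mesh* $a>0$ and a *ceiling* $b>1$, let $I(a,b)$ be the set of functions satisfying

$$1/b\le\beta\le b,\qquad |\log\beta(x)-\log\beta(y)|\le d(x,y)/a. \tag{1.2}$$

Karr's sieve is the case $b=1/a$. Throughout, $a_n\to0$ and $b_n\to\infty$ are deterministic, and $\hat\alpha=\hat\alpha_n$ maximizes $L_n$ over $I(a_n,b_n)$. We call $\hat\alpha$ *universally consistent* if $\|\hat\alpha-\alpha\|_1\to0$, $P_\alpha$-almost surely, for every $\alpha\in L^1_+(\mu)$.

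Let $R_n$ be the distance from a point with law $\mu$ to the nearest point of an independent Poisson process with mean measure $n\mu$. If the mesh acted like a kernel bandwidth, one would expect consistency to require

$$R_n/a_n\to0\quad\text{in probability}. \tag{1.3}$$

We show that (1.3) is always sufficient, and that it is necessary when $\mu$ is doubling. In general it is not necessary. The lower bound that holds in every space is

$$\log b_n-R_n/a_n\to\infty\quad\text{in probability}, \tag{1.4}$$

so the mesh of Karr's sieve can undercut the nearest-neighbor distance by at most the factor $\log(1/a_n)$. A gain of that order does occur. For Wiener measure on $L^2[0,1]$, where $R_n$ is of order $(\log n)^{-1/2}$, universal consistency holds if and only if

$$a_n\log n\to\infty\quad\text{and}\quad \log b_n-\frac{\gamma}{a_n\sqrt{\log n}}\to\infty,\qquad\text{where }\gamma=\frac{4\sqrt\pi}{\Gamma(1/4)^2}. \tag{1.5}$$

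All of these statements follow from one deterministic criterion, Theorem 3.4, which is valid for every $(S,d,\mu)$. It asks for balls around the observations that are large enough to spread their mass evenly over $S$, yet cover almost nothing once their radii are reduced by a fraction of the mesh.

The general theory of sieves is due to Grenander (1981), Geman and Hwang (1982), van de Geer (1993, 1995) and Wong and Shen (1995). For Lipschitz classes on metric spaces see von Luxburg and Bousquet (2004). The likelihood arguments in that theory, like Karr's, locate every member of the sieve that fits the data as well as the true function or an approximation to it. Proposition 4.2 shows that no argument with this conclusion can go beyond (1.3). The closest sharp results known to us concern finite dimensions: Wang (2026) determines the worst-case order of the risk of least squares on $[0,1]^k$ with a fixed Lipschitz constant. We know of no earlier consistency theorem for (1.2) outside the range (1.3). The behavior there resembles the benign overfitting of interpolating regression estimators [Bartlett, Long, Lugosi and Tsigler (2020); Haas, Holzmüller, von Luxburg and Steinwart (2023)].

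Section 2 contains the properties of $\hat\alpha$ on which the proofs rest. The criterion is proved in Section 3, and bounds on the mesh are derived from it in Section 4. Section 5 gives exact thresholds for a compact example and for Wiener measure.

## 2. Properties of sieve estimators.

Fix $a$ and $b$, and let $\mathscr K=\{\log\beta:\beta\in I(a,b)\}$. This set is convex and, by the Arzelà–Ascoli argument, sequentially compact under pointwise convergence. For a finite measure $\nu$, the functional $g\mapsto\int g\,d\nu-\int e^g\,d\mu$ is sequentially continuous and strictly concave on $\mathscr K$. It therefore has a unique maximizer $g$, and we put $T\nu=e^g$. Differentiation along segments gives

$$\int(h-g)\,(d\nu-e^g\,d\mu)\le0,\qquad h\in\mathscr K. \tag{2.1}$$

With $\nu_n=N^n/n$ we have $\hat\alpha=T\nu_n$. By compactness and uniqueness, $\hat\alpha(x)$ is jointly continuous in $x$ and the locations of the points. The total variation norm of a signed measure is written $\|\cdot\|$.

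The first lemma replaces the usual uniform law of large numbers. Its proof uses a truncation familiar from $L^1$-contraction theorems [Brezis and Strauss (1973); for optimal transport see Jacobs, Kim and Tong (2020)].

**LEMMA 2.2.** (a) *For finite measures $\nu$ and $\nu'$, $\|T\nu-T\nu'\|_1\le\|\nu-\nu'\|$.*

(b) *Let $\beta\in I(a,b)$, and put $\sigma(x,y)=d(x,y)/a+\log\beta(x)-\log\beta(y)$. For every $\varepsilon>0$ and every finite measure $\Pi(dx,dy)$ with marginals $\Pi_1,\Pi_2$,*

$$\|T\nu-\beta\|_1\le(e^\varepsilon-1)\|\beta\|_1+\|\Pi_1-\beta\mu\|+\|\Pi_2-\nu\|+\int\min(2,\sigma/\varepsilon)\,d\Pi. \tag{2.3}$$

PROOF. Let $g=\log T\nu$ and $h=\log\beta$, and let $u$ be $g-h$ truncated to $[-\varepsilon,\varepsilon]$. The function $g-u$ is the median of $g-\varepsilon$, $h$ and $g+\varepsilon$, and lies between $g$ and $h$. Hence it belongs to $\mathscr K$, and so likewise does $h+u$. By (2.1), $\int ue^g\,d\mu\le\int u\,d\nu$.

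Considering separately the cases $|g-h|\ge\varepsilon$ and $|g-h|<\varepsilon$, we see that

$$|e^g-e^h|\le(e^\varepsilon-1)e^h+\varepsilon^{-1}u(e^g-e^h).$$

Consequently

$$\|T\nu-\beta\|_1\le(e^\varepsilon-1)\|\beta\|_1+\varepsilon^{-1}\Big(\int u\,d\nu-\int u\beta\,d\mu\Big). \tag{2.4}$$

If $\beta=T\nu'$, then (2.1) for $\nu'$, tested at $h+u$, gives $\int u\,d\nu'\le\int u\beta\,d\mu$. The last term of (2.4) is then at most $\|\nu-\nu'\|$, and (a) follows as $\varepsilon\to0$.

For (b), replace $\nu$ by $\Pi_2$ and $\beta\mu$ by $\Pi_1$ in that term, at the cost of the two variation norms. There remains $\varepsilon^{-1}\int[u(y)-u(x)]\,d\Pi$. The difference $u(y)-u(x)$ is at most $2\varepsilon$, and it is at most $\sigma(x,y)$ because $h+u\in\mathscr K$. □

Next we divide the mass of $\hat\alpha$ among the observations, as is done with the cells of semidiscrete transport [Aurenhammer, Hoffmann and Aronov (1998)].

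**LEMMA 2.5.** *There are nonnegative functions $w_i(x)=w(x,X_i,N^n)$, with $w$ measurable, such that*

$$\sum_iw_i=1(\hat\alpha>1/b),\qquad\int w_i\hat\alpha\,d\mu\le1/n,$$

*and such that $w_i(x)>0$ implies*

$$d(x,X_i)=a\log[\hat\alpha(X_i)/\hat\alpha(x)]. \tag{2.6}$$

PROOF. For a set $J$ of indices and $t\ge0$, define a member of $I(a,b)$ by

$$\beta_t(x)=\max\Big\{1/b,\ \max_i\hat\alpha(X_i)\exp[-t1(i\in J)-d(x,X_i)/a]\Big\}.$$

We have $\beta_0\le\hat\alpha$, with equality at every $X_i$, so $\beta_0=\hat\alpha$ by uniqueness. Thus on $\{\hat\alpha>1/b\}$ the set $J(x)$ of indices satisfying (2.6) is nonempty.

The inequality $L_n(\beta_t)\le L_n(\hat\alpha)$ gives $\int(\hat\alpha-\beta_t)\,d\mu\le t|J|/n$. The integrand is nonnegative. If $\hat\alpha(x)>1/b$ and $J(x)\subset J$, it equals $(1-e^{-t})\hat\alpha(x)$ for all small $t$. Fatou's lemma yields

$$\sum_{J'\subset J}m_{J'}\le|J|/n,\qquad\text{where } m_{J'}=\int_{\{\hat\alpha>1/b,\ J(x)=J'\}}\hat\alpha\,d\mu.$$

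By the supply–demand theorem [Gale (1957)], these inequalities are precisely the condition under which each mass $m_J$ can be divided among the members of $J$ with no index receiving more than $1/n$ in all. Choose the division of least Euclidean norm, which is measurable in the data and respects relabeling. On $\{\hat\alpha>1/b\}$ let $w_i(x)$ be the proportion of $m_{J(x)}$ given to $i$, using equal proportions on $J(x)$ if that mass is zero. Elsewhere put $w_i(x)=0$. □

The passage from weak to strong consistency follows the method used for kernel estimators by Devroye (1991).

**LEMMA 2.7.** *Let $F_n=\|\hat\alpha_n-\alpha\|_1$ and $e_n(\alpha)=E_\alpha[F_n]$. Then $F_n-e_n(\alpha)\to0$, $P_\alpha$-almost surely, and $|e_n(\alpha)-e_n(\alpha')|\le2\|\alpha-\alpha'\|_1$.*

PROOF. By Lemma 2.2(a), the $i$th increment of the martingale $E_\alpha[F_n\mid N^{(1)},\dots,N^{(i)}]$ is at most $(N^{(i)}(S)+\|\alpha\|_1)/n$ in absolute value. The inequality of Burkholder (1973) gives $E_\alpha[(F_n-e_n(\alpha))^4]=O(n^{-2})$, and the Borel–Cantelli lemma applies.

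For the second assertion, construct the two Poisson processes with a common part of intensity $n\min(\alpha,\alpha')$. Then $E\|\nu_n-\nu_n'\|\le\|\alpha-\alpha'\|_1$, and Lemma 2.2(a) applies again. □

We also use Mecke's formula [Last and Penrose (2018), Theorem 4.1]: for measurable $f\ge0$,

$$E_\alpha\sum_if(X_i,N^n)=n\int E_\alpha[f(y,N^n+\delta_y)]\,\alpha(y)\,\mu(dy). \tag{2.8}$$

## 3. A criterion for universal consistency.

Balls $B(x,r)$ are closed, and are empty for $r<0$. A *radius function* is a Borel map $\rho:S\to[-\infty,\infty)$. Put $C_n(\rho)=\bigcup_iB(X_i,\rho(X_i))$. The expected measure of this set when $\alpha\equiv1$ is

$$V_n(\rho)=\int\big[1-\exp(-n\mu\{y:d(x,y)\le\rho(y)\})\big]\,\mu(dx). \tag{3.1}$$

For a constant radius, $V_n(r)=P\{R_n\le r\}$.

A *matching for* $\rho$ is a bounded Borel function $p(x,y)\ge0$ that vanishes when $d(x,y)>\rho(y)$, and whose marginals $\int p(x,\cdot)\,d\mu$ and $\int p(\cdot,y)\,d\mu$ are at most one almost everywhere. Its *mass* is $|p|=\iint p\,d\mu\,d\mu$.

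Two bounds follow from concavity of $1-e^{-t}$. If $\alpha\le M$ and $M\ge1$, then

$$E_\alpha[\mu(C_n(\rho))]\le MV_n(\rho). \tag{3.2}$$

If $p$ is a matching for $\rho$, the measure of the set in (3.1) is at least $\int p(x,\cdot)\,d\mu/\sup p$, and so

$$V_n(\rho)\ge(1-e^{-n/\sup p})\,|p|. \tag{3.3}$$

**THEOREM 3.4.** *Let $a_n\to0$ and $b_n\to\infty$. The following are equivalent.*

(a) *The estimators $\hat\alpha$ are universally consistent.*

(b) *For every positive constant $\alpha$, $\|\hat\alpha-\alpha\|_1\to0$ in $P_\alpha$-probability.*

(c) *There are radius functions $\rho_n$, and matchings $p_n$ for them, such that*

$$|p_n|\to1,\qquad\sup p_n=o(n), \tag{3.5}$$

$$\int_0^\infty e^sV_n(\rho_n-sa_n)\,ds\to0, \tag{3.6}$$

$$\log b_n-\sup\rho_n/a_n\to\infty. \tag{3.7}$$

PROOF. We often suppress the index $n$. By monotonicity, (3.6) implies that $V_n(\rho-sa)\to0$ for each $s>0$. To *delete* a set $H$ is to put $\rho=-\infty$ on $H$ and $p=0$ on $S\times H$. Deleting sets with $\mu(H_n)\to0$ preserves each of (3.5)–(3.7).

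Clearly (a) implies (b).

*Proof that* (c) *implies* (a). We first make the radii small. Fix $t>0$ and let $H=\{\rho>2t\}$. Since $1-e^{-nu}\ge u/2$ on $[0,1]$, once $a\le t$ we have

$$V_n(\rho-a)\ge\tfrac12\int\mu(H\cap B(x,t))\,\mu(dx)=\tfrac12\int_H\mu(B(y,t))\,\mu(dy).$$

The last integrand is positive and does not depend on $n$, so $\mu(H)\to0$. After a diagonal choice and a deletion, we may assume that $\rho_n\le t_n$ for positive numbers $t_n\to0$.

By Lemma 2.7 it suffices to prove $e_n(\alpha)\to0$ for a dense set of $\alpha$. Suppose therefore that $1/M\le\alpha\le M$ and that $\log\alpha$ has a finite Lipschitz constant $\Lambda$. Define

$$Z_i(x)=\exp\{[\rho(X_i)-d(x,X_i)]/a\},\qquad \beta=\max\Big\{\alpha,\ \max_i\alpha(X_i)Z_i\Big\}.$$

By (3.7), $\beta\in I(a,b)$ for all large $n$, whatever the data.

Let $Z=\max(1,\max_iZ_i)$. For $s>0$ we have $\{Z\ge e^s\}=C_n(\rho-sa)$. Hence (3.2) and (3.6) give $E_\alpha\|Z-1\|_1\to0$. Put $t_n'=t_n+2a\log M$. If $d(x,X_i)>t_n'$, then $\alpha(X_i)Z_i(x)\le1/M\le\alpha(x)$. Otherwise $\alpha(X_i)\le e^{\Lambda t_n'}\alpha(x)$. Thus $\alpha\le\beta\le e^{\Lambda t'_n}\alpha Z$, and

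$$E_\alpha\|\beta-\alpha\|_1\to0. \tag{3.8}$$

We compare $\hat\alpha$ with $\beta$ by taking $\Pi(dx,dy)=p(x,y)\,\mu(dx)\,\nu_n(dy)$ in (2.3). Almost surely $\Pi_2\le\nu_n$, and

$$E_\alpha\|\nu_n-\Pi_2\|\le M(1-|p|)\to0.$$

The density of $\Pi_1$ is $f(x)=n^{-1}\sum_ip(x,X_i)$. Its variance is at most $M\sup p/n$ for almost every $x$. Its mean $\int p(x,y)\alpha(y)\,\mu(dy)$ tends to $\alpha$ in $L^1$, because $|p|\to1$, $p$ vanishes where $d>t_n$, and $\alpha$ is uniformly continuous. Hence $E_\alpha\|f-\alpha\|_1\to0$.

Finally, if $y=X_i$ and $p(x,y)>0$, then $\log\beta(y)\ge\log\alpha(y)+d(x,y)/a$. It follows that

$$\sigma(x,y)\le\log[\beta(x)/\alpha(x)]+\Lambda t_n.$$

Since $\alpha\log(\beta/\alpha)\le\beta-\alpha$,

$$\int\min(2,\sigma/\varepsilon)\,d\Pi\le2\|f-\alpha\|_1+\varepsilon^{-1}\big(\|\beta-\alpha\|_1+M\Lambda t_n\big).$$

Now (2.3) and (3.8) give $\limsup e_n(\alpha)\le(e^\varepsilon-1)\|\alpha\|_1$ for every $\varepsilon>0$, which proves (a).

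*Proof that* (b) *implies* (c). Fix $\eta\in(0,1)$ and take $\alpha\equiv\eta$. By Lemma 2.7,

$$\Delta_n=E_\eta\|\hat\alpha/\eta-1\|_1\to0.$$

A superscript $y$ indicates that a quantity is computed from $N^n+\delta_y$; in particular, $w^y$ is the function assigned by Lemma 2.5 to the added point. Let $U(y)=a\log[\hat\alpha^y(y)/\eta]$, and let $\tau(y)$ be its smallest $(1-\eta)$-quantile. Then $\tau$ is a deterministic Borel function, and

$$P_\eta\{U(y)>\tau(y)\}\le\eta\le P_\eta\{U(y)\ge\tau(y)\}. \tag{3.9}$$

Our radius function is $\rho=\tau+\eta a$.

Fix $x$ and $s>0$. Put $A=\{y:d(x,y)\le\tau(y)-sa\}$ and $u=n\mu(A)$. Let $Y$ count the points $X_i\in A$ for which $a\log[\hat\alpha(X_i)/\eta]\ge\tau(X_i)$. By (2.8) and (3.9), $E_\eta Y\ge\eta^2u$. Also $Y\le N^n(A)$, so $E_\eta Y^2\le\eta u+\eta^2u^2$. If $Y>0$, then (1.2) forces $\hat\alpha(x)/\eta\ge e^s$. The Cauchy–Schwarz inequality therefore gives

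$$P_\eta\{\hat\alpha(x)/\eta\ge e^s\}\ge\frac{\eta^3u}{1+\eta u}\ge\frac{\eta^3}{2}(1-e^{-u}).$$

Integrating against $e^s\,ds\,\mu(dx)$, we obtain $\int_0^\infty e^sV_n(\tau-sa)\,ds\le2\eta^{-3}\Delta_n$. Hence

$$\limsup_n\int_0^\infty e^sV_n(\rho-sa)\,ds\le e^\eta-1. \tag{3.10}$$

To construct the matching, let $G=\{x:|\log(\hat\alpha(x)/\eta)|\le\eta\}$ and

$$p(x,y)=n\eta e^{-\eta}\,E_\eta\big[w^y(x)\,1(x\in G^y)\,1(U(y)\le\tau(y))\big].$$

Then $p\le n\eta$, and (2.6) shows that $p(x,y)>0$ implies $d(x,y)\le\rho(y)$. By (2.8), $\int p(x,\cdot)\,d\mu\le E_\eta\sum_iw_i(x)\le1$. For every realization,

$$n\eta e^{-\eta}\int_{G^y}w^y\,d\mu\le n\int w^y\hat\alpha^y\,d\mu\le1, \tag{3.11}$$

so the other marginal is also at most one.

For large $n$ we have $\sum_iw_i=1$ on $G$. Without the last indicator in its definition, $p$ would therefore have mass $e^{-\eta}E_\eta[\mu(G)]$, which tends to $e^{-\eta}$. By (3.9) and (3.11), that indicator removes mass at most $\eta$. Thus $\liminf|p|\ge e^{-\eta}-\eta$. Letting $\eta=\eta_n$ tend to zero sufficiently slowly, and recalling (3.10), we obtain $\rho_n$ and $p_n$ satisfying (3.5) and (3.6).

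It remains to arrange (3.7). Fix $M>1$, take $\alpha\equiv M$, and put

$$H=\{\rho/a>\log(b/M)+2\},\qquad G'=\{\hat\alpha\ge M/e\}\setminus C_n(\rho-a).$$

By (b), (3.2) and (3.6), $E_M[\mu(G')]\to1$. If $x\in G'$ and $w_i(x)>0$, then (2.6) gives

$$\rho(X_i)/a-1<d(x,X_i)/a\le\log(b/M)+1,$$

so $X_i\notin H$. Lemma 2.5 now yields, for large $n$,

$$M\mu(G')-\|\hat\alpha-M\|_1\le\int_{G'}\hat\alpha\,d\mu\le\nu_n(S\setminus H).$$

The expectation of the left side tends to $M$, and that of the right side is $M(1-\mu(H))$. Hence $\mu(H)\to0$ for each fixed $M$. This remains true for some sequence $M_n\to\infty$, and deleting the corresponding sets gives (3.7). □

If (c) fails, then by Lemma 2.7 there is a constant intensity at which $\limsup\|\hat\alpha-\alpha\|_1>0$ almost surely. The lower bounds below are therefore not caused by rough intensities.

## 4. Bounds on the mesh.

Recall that $\mu$ is *doubling* if, for some $D$, $\mu(B(x,2r))\le D\mu(B(x,r))$ for all $x$ and all $r>0$.

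**THEOREM 4.1.** *Let $a_n\to0$ and $b_n\to\infty$.*

(a) *Condition* (1.3) *implies universal consistency.*

(b) *Universal consistency implies* (1.4).

(c) *If $\mu$ is doubling, universal consistency implies* (1.3).

PROOF. (a) Condition (1.3) says that $n\mu(B(\cdot,\delta a_n))\to\infty$ in measure for each $\delta>0$. Choose positive $t_n=o(a_n)$ and $K_n\to\infty$ such that

$$G=\{x:n\mu(B(x,t_n))\ge K_n\}$$

has measure tending to one. Take a maximal set $\{z_j\}\subset G$ with mutual distances exceeding $2t_n$; it is finite because the balls $B(z_j,t_n)$ are disjoint. Assign each point of $\bigcup_jB(z_j,2t_n)$ to a nearest $z_j$, breaking ties by index.

The resulting sets $A_j$ cover $G$, have diameter at most $4t_n$, and contain the respective balls $B(z_j,t_n)$. Thus $\rho\equiv4t_n$ and $p=\sum_j1_{A_j\times A_j}/\mu(A_j)$ satisfy (3.5) and (3.7). The integral in (3.6) is at most $e^{4t_n/a_n}-1$, which tends to zero.

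(b) Take $\rho$ and $p$ from Theorem 3.4. Since $p$ is also a matching for the constant radius $\sup\rho$, (3.3) gives $P\{R_n\le\sup\rho\}\to1$. Now apply (3.7).

(c) With the same $\rho$ and $p$, fix $\delta>0$ and put $H=\{\rho>2\delta a\}$. Let $\rho'$ equal $\rho$ on $H$ and $-\infty$ elsewhere. From the finitely many balls forming $C_n(\rho')$, select disjoint ones whose triples cover the union. The concentric balls of half the radius lie in $C_n(\rho-\delta a)$. Hence

$$V_n(\rho')\le D^3V_n(\rho-\delta a)\to0.$$

By (3.3), the restriction of $p$ to $S\times H$ has mass tending to zero. The remainder of $p$ is a matching for the radius $2\delta a$, so $V_n(2\delta a)\to1$, again by (3.3). □

For Lebesgue measure on $[0,1]^k$, for example, the condition is $na_n^k\to\infty$, whatever the ceiling.

The next result shows that (1.3) is the limit of arguments based on comparing a likelihood with that of the true intensity.

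**PROPOSITION 4.2.** *Let $\alpha\equiv1$, so that $L_n(\alpha)=0$.*

(a) *If* (1.3) *fails, there is $c>0$ such that for infinitely many $n$, with probability at least $c$, some $\beta\in I(a_n,b_n)$ satisfies both $L_n(\beta)\ge cn$ and $\|\beta-1\|_1\ge c$.*

(b) *If $R_n/a_n\to\infty$ in probability, then $L_n(\hat\alpha)/n\to\infty$ in probability.*

PROOF. For fixed $t>0$ let $\beta_t(x)=\exp[(t-\min_id(x,X_i)/a)_+]$ and $Y_t=\mu(C_n(ta))$. For large $n$ the function $\beta_t$ lies in the sieve, and

$$L_n(\beta_t)/n\ge t\nu_n(S)-(e^t-1)Y_t.$$

Here $\nu_n(S)\to1$ and $EY_t=P\{R_n\le ta\}$. Since $t$ is arbitrary, (b) follows.

In case (a) there are $\delta,\theta>0$ with $EY_\delta\le1-2\theta$ along a subsequence. By Markov's inequality, $P\{Y_\delta\le1-\theta\}\ge\theta$ there. Choose $t\le\delta$, and then $h>0$, so small that

$$t-(e^t-1)(1-\theta)>(e^h-1)e^t.$$

The function $\beta=e^h\beta_t$ lies in the sieve for large $n$. It satisfies $\|\beta-1\|_1\ge h$ and $L_n(\beta)/n\ge L_n(\beta_t)/n-(e^h-1)e^t$, which proves (a). □

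## 5. Examples.

We now exhibit two spaces in which universal consistency extends into the range of Proposition 4.2(b).

### *Homogeneous spaces.*

Suppose that $\mu(B(x,r))=v(r)$ does not depend on $x$, as for Haar measure on a compact group with an invariant metric. The matching can then be eliminated from the criterion.

**THEOREM 5.1.** *In a homogeneous space, $\hat\alpha$ is universally consistent if and only if there are numbers $r_n\ge0$ such that*

$$nv(r_n)\to\infty,\qquad\int_0^\infty e^s\min\{1,nv(r_n-sa_n)\}\,ds\to0,\qquad\log b_n-r_n/a_n\to\infty. \tag{5.2}$$

PROOF. For sufficiency take $\rho\equiv r_n$ and $p=1(d\le r_n)/v(r_n)$.

Conversely, take $\rho$ and $p$ from Theorem 3.4. The set $G=\{y:\int p(\cdot,y)\,d\mu\ge1/2\}$ has measure tending to one, and on it $v(\rho(y))\ge1/(2\sup p)$. By right-continuity the same bound holds at $r_n=\inf_G\rho$. This gives the first condition in (5.2), and (3.7) gives the third.

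For any $r$, the function $\mu(G\cap B(\cdot,r))$ is bounded by $v(r)$ and has integral $\mu(G)v(r)$. By concavity,

$$V_n(\rho-sa)\ge\mu(G)\big(1-e^{-nv(r_n-sa)}\big),$$

and the second condition follows from (3.6). □

Let $S$ be the compact group $(\mathbb R/2\mathbb Z)^{\{0,1,2,\dots\}}$, with Haar measure and the metric $d(x,y)=\max_ke^{-k}|x_k-y_k|$, where $|\cdot|\in[0,1]$ is arc distance.

**COROLLARY 5.3.** *On this torus, the estimators from Karr's sieve $(b_n=1/a_n,\ a_n\to0)$ are universally consistent if and only if*

$$a_n\sqrt{\log n}\,\exp\sqrt{2\log n}\to\infty.$$

PROOF. Here $v(r)=\prod_{k\ge0}\min(1,re^k)$ for $r\ge 0$. Define $\bar r=e^{-u}$ by $nv(\bar r)=1$. Then

$$\log n=\sum_k(u-k)_+=(u^2+u)/2+O(1),$$

so $u=\sqrt{2\log n}-1/2+o(1)$. The stated condition is thus equivalent to $\omega=au/\bar r\to\infty$.

Suppose that it holds, and put $\delta=\omega^{-1/2}$ and $r_n=\bar r+\delta a$. The factors with $k\le u-1$ give

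$$nv(r_n)\ge\min(e,1+\sqrt\omega/u)^{\lfloor u\rfloor}\to\infty.$$

For $z>0$, the factors with $k\le u$ give $nv(\bar r-za)\le(1-za/\bar r)_+^u\le e^{-z\omega}$. The integral in (5.2) is therefore at most $e^\delta-1+e^\delta/(\omega-1)$, which tends to zero. Finally, if $a\le\bar r$, then $\log b\ge u$ while $r_n/a=u/\omega+\delta$; if $a>\bar r$, then $r_n/a\le1+\delta$. Hence (5.2) holds.

Suppose instead that $\omega\le C$ along a subsequence. If $nv(r_n)\to\infty$, then eventually $r_n\ge\bar r$. For $0\le s\le1$ and large $n$ in the subsequence,

$$nv(r_n-sa)\ge nv(\bar r(1-C/u))\ge(1-C/u)^{u+2}\to e^{-C},$$

so (5.2) fails. □

The product formula also shows that $R_n/\bar r\to1$ in probability. With $a_n=\bar r/\sqrt u$, therefore, Karr's estimators are universally consistent, although $L_n(\hat\alpha)/n\to\infty$ in probability at $\alpha\equiv1$.

### *Wiener measure.*

Let $S=L^2[0,1]$ and let $\mu$ be the law of standard Brownian motion. In normalized Karhunen–Loève coordinates, the $x_k$ are i.i.d. standard normal under $\mu$, and

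$$d(x,y)^2=\sum_{k\ge1}\lambda_k(x_k-y_k)^2,\qquad\lambda_k=\pi^{-2}(k-\tfrac12)^{-2}.$$

This space is not homogeneous, and we need the full criterion.

**THEOREM 5.4.** *For Wiener measure on $L^2[0,1]$, with $a_n\to0$ and $b_n\to\infty$, the estimators $\hat\alpha$ are universally consistent if and only if* (1.5) *holds. In particular:*

(a) *If $b_n=1/a_n$ and $a_n=\kappa/(\sqrt{\log n}\,\log\log n)$ with $\kappa>0$, they are universally consistent if and only if $\kappa\ge2\gamma=1.0787\ldots$.*

(b) *If $b_n=n$, they are universally consistent if and only if $a_n\log n\to\infty$.*

The order $(\log n)^{-1/2}$ for transport between Wiener measure and its empirical measure is known [Boissard and Le Gouic (2014); see also He and Yuan (2026)]. We need the matching radius to within $O(1/\log n)$. We obtain it from the Gaussian coupling of entropic optimal transport [Janati, Muzellec, Peyré and Cuturi (2020)]. The use of such couplings to match random samples comes from source coding with a prescribed output law [Saldi, Linder and Yüksel (2015)].

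**LEMMA 5.5.** *Put $r(\ell)=\gamma\ell^{-1/2}$. For each $\ell\ge2$ there is a probability $Q_\ell$ on $S\times S$, with both marginals $\mu$, whose density relative to $\mu\otimes\mu$ satisfies*

$$\log q_\ell(x,y)=\ell+\psi_\ell(x)+\psi_\ell(y)+\gamma^{-2}\ell^2\big[r(\ell)^2-d(x,y)^2\big]+O(\log\ell). \tag{5.6}$$

*The last term does not depend on $(x,y)$, and $\sup_\ell\int\exp(|\psi_\ell|/\sqrt\ell)\,d\mu<\infty$. Under $Q_\ell$, as $\ell\to\infty$,*

$$d(x,y)=r(\ell)+O_P(1/\ell),\qquad\log q_\ell=\ell+O_P(\sqrt\ell). \tag{5.7}$$

PROOF. For $u>0$ let $c(u)\in(0,1)$ solve $c/(1-c^2)=u^{-2}$. This function decreases, and its inverse is $u(c)=[(1-c^2)/c]^{1/2}$. By Fubini's theorem,

$$\int_0^\infty-\tfrac12\log(1-c(u)^2)\,du=\int_0^1\frac{c\,u(c)}{1-c^2}\,dc,\qquad \int_0^\infty\frac{c(u)}{1+c(u)}\,du=\int_0^1\frac{u(c)}{(1+c)^2}\,dc.$$

The two integrands over $(0,1)$ differ by the derivative of $2[c(1-c)/(1+c)]^{1/2}$, a function that vanishes at both endpoints. Both integrals therefore equal

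$$A=\int_0^1\frac{c^{1/2}\,dc}{(1-c^2)^{1/2}}=\frac{\Gamma(3/4)\Gamma(1/2)}{2\Gamma(5/4)}=\frac{\pi\gamma}{\sqrt2}.$$

Put $h=A/\ell$, $c_k=c((k-\frac12)h)$ and $\theta_k=c_k/(1+c_k)$. For a decreasing integrable $f\ge0$, the sum $\sum_kf((k-\frac12)h)$ differs from $h^{-1}\int_0^\infty f$ by at most $h^{-1}\int_0^{h/2}f$. Since $1-c(u)^2\sim u^2$ at zero,

$$-\tfrac12\sum_k\log(1-c_k^2)=\ell+O(\log\ell),\qquad\sum_k\theta_k=\ell+O(1). \tag{5.8}$$

Under $Q_\ell$ let the pairs $(x_k,y_k)$ be independent and bivariate normal, with standard marginals and correlations $c_k$. Relative to independence, the $k$th pair has log-density

$$-\tfrac12\log(1-c_k^2)+\tfrac12\theta_k(x_k^2+y_k^2)-\frac{c_k}{2(1-c_k^2)}(x_k-y_k)^2.$$

By the choice of $h$, $c_k/[2(1-c_k^2)]=\gamma^{-2}\ell^2\lambda_k$. As $\sum c_k^2<\infty$, Kakutani's theorem shows that $\log q_\ell$ is the sum of these log-densities. Together with (5.8), this gives (5.6) with

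$$\psi_\ell(x)=\tfrac12\sum_k\theta_k(x_k^2-1).$$

The exponential moment bound follows from $\sum\theta_k^2=O(\ell)$ and the inequality $\log E\exp[z(x_k^2-1)]\le2z^2$, valid for $|z|\le1/4$.

Under $Q_\ell$ we have $\gamma^{-2}\ell^2d^2=\sum\theta_k\xi_k^2$, with $\xi_k$ i.i.d. standard normal. This sum has mean $\ell+O(1)$ and variance $O(\ell)$, which gives both parts of (5.7). □

PROOF OF THEOREM 5.4. Put $\ell=\log n$, $r=r(\ell)$, $\omega=a\ell$ and $G_K=\{\psi_\ell\ge-K\sqrt\ell\}$.

We begin with a covering estimate. Let $K,z\ge0$. If $d(x,y)\le r-z/\ell$, then, since $\gamma<1$,

$$\gamma^{-2}\ell^2(r^2-d^2)\ge\gamma^{-2}\ell rz\ge z\sqrt\ell.$$

Now $\int q_\ell(x,\cdot)\,d\mu=1$ for almost every $x$. For large $n$, uniformly in $K$ and $z$, (5.6) therefore gives

$$n\mu(G_K\cap B(x,r-z/\ell))\le\exp\{-\psi_\ell(x)+(K+1-z)\sqrt\ell\}.$$

Using $\min(1,t)\le t^{1/\sqrt\ell}$ and the exponential moment bound, we obtain a constant $C$ such that

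$$\mu(S\setminus G_K)\le Ce^{-K},\qquad\int\min\{1,n\mu(G_K\cap B(x,r-z/\ell))\}\,\mu(dx)\le Ce^{K-z}. \tag{5.9}$$

*Sufficiency of* (1.5). Let $K=\sqrt\omega$, so that $K\to\infty$ and $K=o(\sqrt\ell)$. Let $\rho=r+K/\ell$ on $G_K$ and $\rho=-\infty$ elsewhere. With $\ell'=\ell-\sqrt{K\ell}$, put

$$p=q_{\ell'}\,1\{q_{\ell'}\le ne^{-\sqrt\ell},\ d(x,y)\le\rho(y)\}.$$

We have $r(\ell')=r+O(\sqrt K/\ell)$ and $\mu(G_K)\to1$. By (5.7), $|p|\to1$, and so (3.5) holds.

For $s\ge2K/\omega$, (5.9) with $z=s\omega-K$ gives $V_n(\rho-sa)\le Ce^{2K-s\omega}$. The integral in (3.6) is thus at most

$$e^{2K/\omega}-1+Ce^{2K/\omega}/(\omega-1)\to0.$$

Finally, $\sup\rho/a=r/a+o(1)$, so (3.7) is the second condition in (1.5).

*Necessity of the first condition.* Take $\rho$ and $p$ from Theorem 3.4, and suppose that $\omega$ is bounded along a subsequence, to which we pass. Then $a=o(r)$, and (3.6) implies

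$$V_n(\rho-c/\ell)\to0\quad\text{for every }c>0. \tag{5.10}$$

By (5.7), $p^*=q_{\ell/2}\,1\{q_{\ell/2}\le n,\ d\le2r\}$ has mass tending to one. With $H=\{\rho>3r\}$, its restriction to $S\times H$ is, for large $n$, a matching for $\rho-a$ of mass at least $\mu(H)-o(1)$. Hence $\mu(H)\to0$ by (3.3). After deleting $H$ we have $\rho\le3r$ and, by (3.3) again, $V_n(\rho)\to1$.

We contradict (5.10) by a small change of measure that moves a typical point closer to all the observations at once. Let $\alpha\equiv1$, and let $X$ have law $\mu$ and be independent of the data. Put $m=\lceil256\ell\rceil$. Let $X'$ be the orthogonal projection of $X$ onto the coordinates $m<k\le2m$, and let $\tilde X=X-m^{-1/2}X'$. Below, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are the norm and inner product of $S$.

By Chebyshev's inequality, $2\pi^2m|X'|^2\to1$ in probability. Given $X$, the variable $\langle X',y\rangle$ is centered normal under $\mu(dy)$, with variance at most $|X'|^2/(\pi m)^2$. On the event $|X'|^2\ge1/(4\pi^2m)$, the conditional expected number of observations with $\langle X',X_i\rangle>|X'|^2/4$ is therefore at most $ne^{-m/128}\le1/n$. With probability tending to one, simultaneously for all $i$,

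$$\begin{aligned}d(\tilde X,X_i)^2&=d(X,X_i)^2-(2m^{-1/2}-m^{-1})|X'|^2+2m^{-1/2}\langle X',X_i\rangle\\&\le d(X,X_i)^2-c_1\ell^{-3/2},\end{aligned}$$

where $c_1>0$ is an absolute constant. If also $d(X,X_i)\le\rho(X_i)\le3r$, then

$$d(\tilde X,X_i)\le\rho(X_i)-c_2/\ell,\qquad c_2=c_1/(6\gamma).$$

Since $V_n(\rho)\to1$, it follows that $P\{\tilde X\in C_n(\rho-c_2/\ell)\}\to1$.

On the other hand, the law of $\tilde X$ differs from $\mu$ only in that $m$ coordinates have variance $v=(1-m^{-1/2})^2$. Its density relative to $\mu$ has second moment

$$[1-(1-v)^2]^{-m/2}\le(1-4/m)^{-m/2}\to e^2.$$

The Cauchy–Schwarz inequality gives $\liminf V_n(\rho-c_2/\ell)\ge e^{-2}$, contrary to (5.10). Hence $\omega\to\infty$.

*Necessity of the second condition.* Suppose that $\sup\rho\le r-a$ along a subsequence. Apply (5.9) with $z=\omega$ and $K=\omega/2$. Once $\sup p\le n$,

$$|p|\le\mu(S\setminus G_K)+\int\min\{1,n\mu(G_K\cap B(y,r-a))\}\,\mu(dy)\le2Ce^{-\omega/2},$$

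which contradicts (3.5). Thus $\sup\rho/a>r/a-1$ for large $n$, and (3.7) yields the second condition in (1.5).

In case (a) the first condition holds, and

$$\log b-r/a=(\tfrac12-\gamma/\kappa)\log\ell+\log\log\ell-\log\kappa,$$

which tends to infinity exactly when $\kappa\ge2\gamma$. In case (b) the first condition gives $r/a=o(\sqrt\ell)$, and so implies the second. □

Anderson's inequality and the Cameron–Martin formula $\int e^{-t|x|^2}\mu(dx)=(\cosh\sqrt{2t})^{-1/2}$ give $\mu(B(x,\varepsilon))\le\sqrt2\exp(-1/(8\varepsilon^2))$. Together with (3.3) applied to $p^*$, this shows that $R_n\sqrt{\log n}$ lies between $1/3$ and $2\gamma$ with probability tending to one. For the consistent meshes of Theorem 5.4(a), the ratio $R_n/a_n$ is therefore of exact order $\log(1/a_n)$. The logarithmic gain permitted by (1.4) is thus attained, up to a constant factor, by Karr's own sieve.
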